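# Linear programming in strongly polynomial time and polynomial degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic strongly polynomial algorithm for linear programming whose predicates have polynomial degree. This answers a question left open in OpenAI's solution of Smale's ninth problem, which compares polynomials of exponential degree. For $m$ explicit constraints, $n$ variables, arbitrary real data and any fixed $\varepsilon>0$, every scalar computed before the final divisions is an integer polynomial in the data of degree $O((m+n)^{4+\varepsilon})$, with coefficients of polynomial bit length. Linear programming therefore takes polynomial time in Koiran's weak model of real computation. The algorithm uses no lattice reduction. The exponent in its running time depends on $\varepsilon$ and is far larger than the best one known without a restriction on degree.

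## 1 Introduction

How complicated must the tests be that solve a linear program? Once a basis is proposed, the signs of a few subdeterminants verify its optimality. The search for that basis may ask much harder questions about the data. OpenAI [19] solved Smale's ninth problem [21] with an algorithm that compares products of subdeterminants raised to exponentially large powers. Repeated squaring makes these comparisons cheap when every multiplication costs one step. Section 10 of that paper asks whether a strongly polynomial algorithm can use only predicates of polynomial degree. We show that it can.

The problem is $\max\{c^\top x: Ax\le b\}$, with explicit input $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$ and $m,n\ge1$. We work in the model of [5, 19]. Each arithmetic operation or comparison on scalars is one step, the machine constants are $0$ and $1$, and work on indices and bit strings is charged by the bit. An algorithm is *strongly polynomial* if its step count is polynomial in $m,n$ and, on rational data, its numbers have bit length polynomial in the input length.

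**Theorem 1 (Linear programming in polynomial degree).** *Fix $\varepsilon>0$. There is a deterministic strongly polynomial algorithm that, for all real $A,b,c$, finds whichever of the following exists.*

1. *An optimal pair $x,y$ whose slack $s=b-Ax$ satisfies*
$$s\ge0,\qquad y\ge0,\qquad A^\top y=c,\qquad s^\top y=0,\qquad s+y>0.$$
2. *A feasible $x$ together with a ray $r$ such that $Ar\le0$ and $c^\top r>0$.*
3. *A Farkas vector $y\ge0$ with $A^\top y=0$, $b^\top y<0$ and at most $1+\operatorname{rank}A$ nonzero entries.*

*The algorithm divides scalars only to form its output. On every computation path, each earlier scalar is an integer polynomial in the entries of $A,b,c$. Its degree is $O((m+n)^{4+\varepsilon})$ and its coefficients have bit length polynomial in $m+n$.*

The three certificates are those of [19, Theorem 1]. The bounds on degree and coefficients are new. Degree at least $n+1$ is unavoidable when $m=n+1$ (Section 5). We do not improve the running time, whose exponent in our construction is a very large constant depending on $\varepsilon$.

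**How the degree stays small.** As in [19], we rescale coordinates and obtain a sign for each coordinate, of which only some are reliable. We extract more from each rescaling. Every wrong sign comes with a lower bound on the ratio of two entries of the unknown certificate. Up to a power of two, this bound is a quotient of two minors.

All later scaling factors are products of these bounds, their inverses and powers of two. The number of factors grows by a constant multiple at each level of a recursion of logarithmic depth, and it does not grow when the recursion is repeated.

### 1.1 Consequences

Koiran's weak model [15] excludes unrestricted repeated squaring. Polynomial time in this model requires that all computed rational functions have polynomial degree and coefficients of polynomial bit length. The restriction is strong enough that Cucker, Shub and Smale [8] could separate P from NP under it. Theorem 1 places linear programming in weak polynomial time.

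The algorithm can also be run on data that are polynomials in a parameter, since every test remains a polynomial of manageable degree. Suppose that such a system is feasible below a real threshold and infeasible above it. Corollary 3 finds the threshold exactly, as a specified root of a polynomial, with polynomially many arithmetic operations.

### 1.2 Earlier approaches and their predicates

**Compression.** Frank and Tardos [12] use lattice reduction [16] to replace a real vector by a short integer vector. Their comparisons involve exponentially large integer coefficients. The algorithm of [19] applies an online version to the logarithms of minors, so these coefficients become exponents. Li, Tang and Fang [17] reduce the operation count to $O(nm^2+m^{50})$. They retain the compression of minors, and their main theorem gives no bound on degree.

**Pivoting.** Simplex methods with combinatorial rules need only signs of minors. Allamigeon, Benchimol, Gaubert and Joswig [2] transfer such methods to mean-payoff games, and [1] treats a rule given by polynomial sign tests. These results supply no polynomial worst-case bound.

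**Recursive search.** We take from [19] the formulation by orthogonal subspaces, the recursive markets, the transfer of wealth between levels and the counting argument of Lemma 3.3. That search draws on the balanced points of Chen, Li and Yannakakis [6] and the boosting recursion of Soleymani and Farina [22]. Fearnley [11] gives an exposition. Comin [7] tests one recursive answer against several thresholds, an idea that also appears in our analysis. Pairwise differences and minimum-cost flows are used in the markets of [17]. Bounding an iteration by the number of scales of small integer combinations goes back to a lemma of Goemans, used for Newton's method in [20, 9].

The new ingredients are the lists of bounds kept at each level and an analysis that needs no common rounded version of the certificate. We prove the required search theorem in full.

**Contents**

1. Introduction
2. Finding certificates from bounds on ratios
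3. Linear programming by circuit inequalities
4. Learning with short comparisons
5. One parameter and further questions

## 2 Finding certificates from bounds on ratios

Write $[N]=\{1,\dots,N\}$ and let $\log$ denote the logarithm to base two. Let $C_+$ and $C_-$ be orthogonal complements in $\mathbb R^N$. By Farkas' lemma, for each coordinate $p$ there is exactly one sign $h$ such that $C_h$ contains a nonnegative vector $u$ with $u_p>0$. We call $h$ the *side* of $p$ and $u$ a *witness*. Section 3 reduces linear programming to finding sides.

### 2.1 What does a wrong label reveal?

Suppose that $w\in C_-$ has $w_p>0$ and that its negative entries are tiny at the current scaling. This suggests the label $-$ for $p$. If the label is wrong, a witness $u\in C_+$ for $p$ is orthogonal to $w$. Some $i$ with $w_i<0$ must then satisfy
$$\frac{u_i}{u_p}\ge\frac{w_p}{N|w_i|}.$$
Thus a wrong label gives a lower bound on a difference of two coordinates of $\log u$. We make this the rule for an abstract oracle.

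A query is a *price vector* $x\in\mathbb R^N$. The answer consists of labels $z\in\{-1,+1\}^N$ and at most $N^2$ real numbers, called *bounds*. A *hypothesis* $(h,S,a)$ consists of a sign $h$, a nonempty set $S\subseteq[N]$ and a vector $a\in\mathbb R^S$. It is *consistent with margin $\mu$* if, for each $p\in S$ with $z_p\ne h$, there are $i\in S\setminus\{p\}$ and a returned bound $\lambda$ such that
$$h(x_i-x_p)<\lambda\le a_i-a_p-\mu. \tag{2.1}$$

A *form* is an integer combination of the number $1$ and the bounds returned so far. It is stored by its coefficients, and its *length* is the sum of their absolute values. A *scale* is an interval $[2^t,2^{t+1})$ with integer $t\ge0$.

**Theorem 2 (Search with short comparisons).** *Fix $\varepsilon>0$. There are positive integers $\mu=O(\log N)$ and $E=O(N^{3+\varepsilon})$, computable from $N\ge2$, and a deterministic algorithm that takes $N$ and an integer $\nu\ge1$ and returns $\sigma\in\{-1,+1\}^N$. It has the following properties.*

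- *Every queried price is a form of length at most $E$. The values of the bounds are accessed only through signs of forms of length at most $E$.*
- *The numbers of queries, sign tests and bit operations are polynomial in $N$ and $\nu$.*
- *Suppose that, over the whole run, the values of the forms of length at most $E$ meet at most $\nu$ scales. Then every hypothesis $(h,S,a)$ consistent with all answers with margin $\mu$ has $\sigma_p=h$ for all $p\in S$.*

The theorem places no restriction on the size or precision of $a$. When the bounds come from minors, a polynomial value of $\nu$ suffices for every input (Lemma 3.3).

### 2.2 Why short forms suffice

For one unknown difference $a_i-a_p$, we can keep a list of candidate lower bounds. The list contains earlier bounds and their extrapolations by twice an earlier increment. An improvement on the best valid candidate can then occur only a constant number of times at each scale.

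The differences interact, because lower bounds on $a_s-a_p$ and $a_i-a_s$ add to a lower bound on $a_i-a_p$. Closing one list under addition would make both its size and its forms grow exponentially. We instead keep one list for each level of the recursion. The deepest list receives the oracle's bounds. Every other list receives sums of constantly many members of the next deeper list.

Differences rounded to these lists need not come from any single vector. We therefore ask a recursive call only to give the correct sign at one coordinate $p$. Whether this is a fair request depends on the rounded differences from $p$. The same call serves every $p$, and a parent pays only for the fraction of these requests that fail. Section 4 shows that each run of the recursion either gives the correct signs or improves one of the lists.

## 3 Linear programming by circuit inequalities

Let $M$ be a real matrix whose numbers of rows and columns sum to $N\ge2$. Put
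$$C_+=\ker\begin{pmatrix}M&-I\end{pmatrix},\qquad C_-=\ker\begin{pmatrix}I&M^\top\end{pmatrix}.$$
These spaces are orthogonal complements. We count the empty determinant $1$ as a minor of $M$. Every nonzero minor of either defining matrix is then a minor of $M$ up to sign. Below, $\Delta$ and $\Delta'$ denote nonzero minors of $M$.

### 3.1 Answering a query

Fix prices $x$, an integer margin $\mu\ge1$ and a coordinate $p$. The scaled spaces
$$V_h=\{(2^{-hx_i}u_i)_i:u\in C_h\}$$
are again orthogonal complements. For $J\subseteq[N]$, let $V_h(J)$ consist of the vectors of $V_h$ supported in $J$. Set
$$\omega=\mu+N,\qquad \theta=2^{-\omega-N-1},\qquad \zeta=\frac{\theta^2}{2N},\qquad f(v)=\sum_i\max\{-v_i,\zeta v_i\}.$$
The function $f$ is sublinear, satisfies $f(v)\ge\zeta\|v\|_1$, and is $1$-Lipschitz in the $1$-norm. For a subspace $V$ define
$$\operatorname{opt}V=\min\{f(v):v\in V,\ v_p=1\},$$
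with value $+\infty$ if there is no such vector.

**Lemma 3.1.** *At least one of $\operatorname{opt}V_+$ and $\operatorname{opt}V_-$ is at most $\theta$.*

*Proof.* Suppose $\operatorname{opt}V_+>\theta$. Then $\theta v_p\le f(v)$ on $V_+$. By Hahn–Banach, this functional extends to a functional $\gamma^\top v\le f(v)$ on $\mathbb R^N$. Evaluation at $\pm e_i$ gives $-1\le\gamma_i\le\zeta$.

The vector $w=\theta e_p-\gamma$ lies in $V_-$. It has $w_p\ge\theta/2$ and $-\zeta\le w_i\le1$ for $i\ne p$. Hence
$$f(w/w_p)\le\zeta+2(N-1)\zeta/\theta\le\theta.\qquad\square$$

**Lemma 3.2.** *Let $p\in J$ and let $t\in[\theta,1/2]$ be a power of two. There is a test that accepts if $\operatorname{opt}V_h(J)\le t$ and rejects if $\operatorname{opt}V_h(J)>2t$. Its cost is polynomial in $N,\mu$. It accesses the data only through signs of minors and comparisons of numbers $2^{x_j-x_i}|\Delta/\Delta'|$ with rationals of bit length polynomial in $N,\mu$.*

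*Proof.* Take the columns in $J$ of the matrix defining $C_h$ and multiply column $i$ by $2^{hx_i}$. The kernel is $V=V_h(J)$. Consider Gauss–Jordan elimination that processes the rows in order, discards zero rows, and pivots on an entry of largest magnitude in the current row.

Up to a common factor and signs, the entries of the current row are bordered minors multiplied by the column scales. The permitted comparisons therefore find the pivots without carrying out the row operations. A normalized pivot row has entries of magnitude at most one, and each later pivot at most doubles its largest magnitude. We obtain a partition $J=B\cup F$ and a description $v_B=Tv_F$ of $V$ with $|T_{ij}|\le2^N$.

By Cramer's rule, each nonzero $T_{ij}$ equals $\pm2^{h(x_j-x_i)}\Delta/\Delta'$. Binary search gives a rational matrix $\widetilde T$ within $\zeta^2/(10N)$ of $T$ in every entry. Let $\widetilde V$ be the space it defines.

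Let $v$ lie in either space, with $v_p=1$ and $f(v)\le1$. Let $v'$ be the vector of the other space with $v'_F=v_F$. Since $\|v\|_1\le1/\zeta$, we have $\|v-v'\|_1\le\zeta/10$. Since also $f(v)\ge\zeta$, it follows that $f(v')\le1.1f(v)$ and $v'_p\ge0.9$. Thus, if either optimum is at most one, the other is at most $11/9$ times as large.

Accept exactly when $\operatorname{opt}\widetilde V\le3t/2$. This is a linear program with short rational data, so Khachiyan's algorithm [14] decides it in polynomial bit time. □

**Extracting a circuit.** Apply the test with $J=[N]$ and $t=\theta$ to both signs. By Lemma 3.1 at least one accepts. Choose such a sign as $z_p$, and put $t=2\theta$.

While the test for this sign accepts some $J\setminus\{j\}$ with $j\in J\setminus\{p\}$, delete $j$ and double $t$. This maintains $\operatorname{opt}V_{z_p}(J)\le t$. There are fewer than $N$ deletions, so $t\le2^{-\omega-1}$ throughout.

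At termination, deleting any further coordinate other than $p$ gives an optimum greater than $t$. Every minimizer $v$ therefore has support exactly $J$. We claim that $V_{z_p}(J)$ is a line. Otherwise it contains a nonzero direction that vanishes at $p$. Along the line through $v$ in this direction, $f$ is affine until a coordinate vanishes, and it is constant there by minimality. Moving to the first zero gives a minimizer of smaller support, a contradiction.

Let $w\in C_{z_p}$ be the unscaled vector corresponding to $v$. It spans the kernel of the columns in $J$, so Cramer's rule expresses each ratio $w_p/|w_i|$, $i\in J$, as $|\Delta/\Delta'|$. For every $i$ with $w_i<0$, return the bound
$$\lambda=\log\frac{w_p}{|w_i|}-\omega=\log|\Delta|-\log|\Delta'|-\omega. \tag{3.1}$$
The bound is stored by the indices of its two minors. Repeating the construction for all $p$ gives at most $N^2$ bounds.

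**Consistency.** Let $u\in C_h$ be nonzero and nonnegative. Put $S=\operatorname{supp}u$ and $a_i=\log u_i$. Suppose that $p\in S$ has $z_p=-h$. Since $u^\top w=0$, some $i$ with $w_i<0$ satisfies $u_i|w_i|\ge u_pw_p/N$. Then $i\in S\setminus\{p\}$, and its bound satisfies
$$a_i-a_p\ge\lambda+\omega-\log N\ge\lambda+\mu.$$
On the other hand,
$$2^{h(x_i-x_p)}|w_i|/w_p=|v_i|\le f(v)\le2^{-\omega-1},$$
so $\lambda\ge h(x_i-x_p)+1$. This proves (2.1) for every witness on either side.

### 3.2 Counting the scales

The next lemma adapts the argument of [19, Lemma 5.1].

**Lemma 3.3.** *Let $G\ge1$ be an integer. The numbers $\gamma_0+\sum_\Delta\gamma_\Delta\log|\Delta|$, with integer coefficients of total absolute value at most $G$, meet at most $32GN^4$ scales.*

*Proof.* Put $q=16GN^4$ and suppose that more than $2q$ scales are met. Discard the lowest and keep every second one of the rest. This gives values $d_1,\dots,d_q$ with $d_1\ge2$ and $d_{j+1}\ge2d_j$. Their subset sums differ pairwise by at least two.

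Write $2^{d_j}=|F_j/F'_j|$, where $F_j$ and $F'_j$ are products of at most $G$ factors, each a minor or the number $2$. Consider the $2^q$ products
$$\prod_{j\in J}F_j\prod_{j\notin J}F'_j,\qquad J\subseteq[q].$$
In sorted order, their magnitudes increase by factors of at least four. Hence their $2^{2^q}$ subset sums take distinct values at $M$.

Each such sum is an integer polynomial in at most $N^2$ entries of $M$. Its degree is at most $GNq$, and its coefficients have magnitude at most $2^q(N!)^{Gq}\le2^{q+GqN^2}$. Counting these polynomials and taking one logarithm gives
$$2^q\le(2+q+GqN^2)(GNq+1)^{N^2}\le q^{3N^2}.$$
Since $\log q\le\sqrt q$, we obtain $q\le9N^4$, a contradiction. □

By (3.1), the lemma applies to forms of length at most $E$ with $G=E(\omega+2)$. Run Theorem 2 with $\nu=32GN^4$ and the oracle of Section 3.1. Every witness gives a consistent hypothesis, so the output lists the sides of all coordinates.

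### 3.3 Recovering the certificates

*Proof of Theorem 1.* First consider a system $H\xi=g$, $\xi\ge0$. For
$$M=\begin{pmatrix}-H&g\\H&-g\end{pmatrix},$$
the space $C_+$ consists of the vectors $(\xi,\tau,\tau g-H\xi,H\xi-\tau g)$. The system is feasible exactly when the coordinate $\tau$ has side $+$.

If it is feasible, try the columns of $H$ in order and delete each one whose removal preserves feasibility. Every solution on the remaining columns is then strictly positive. These columns are independent, since a dependence would let us move a solution until one entry vanished. Bordered minors select a nonsingular square subsystem, and Cramer's rule gives the solution as minors over a common denominator.

Splitting free variables and adding slacks puts each system below in this shape. Each has $O(m+n)$ rows and columns, and each entry is $0$, $\pm1$ or an input entry up to sign.

Solve $Ax\le b$. If it is infeasible, solve $y\ge0$, $A^\top y=0$, $b^\top y=-1$. Farkas' lemma guarantees a solution, and the one we find has at most $\operatorname{rank}(A\ \ b)\le1+\operatorname{rank}A$ nonzero entries.

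Otherwise try $Ar\le0$, $c^\top r=1$. A solution completes the second certificate. If there is none, the optimum is finite, and a strictly complementary optimal pair exists by the theorem of Goldman and Tucker [13]. A sufficiently large multiple of this pair solves
$$Ax+s=\tau b,\quad A^\top y=\tau c,\quad b^\top y=c^\top x,\quad s,y\ge0,\quad \tau\ge1,\quad s+y\ge\mathbf 1.$$
Find any solution and divide it by $\tau$. The result has $s^\top y=b^\top y-c^\top x=0$ and is the first certificate.

**Degrees and bit lengths.** In all these calls $N=O(m+n)$. Berkowitz's algorithm [4] computes each minor without division. Its intermediate values have degree $O(N)$ and coefficients of polynomial bit length. A sign test then gives the absolute value of the minor.

No logarithm is evaluated. A form of length at most $E$ involves at most $2E$ minors, counted with multiplicity, and an integer constant of magnitude at most $E\omega$. After exponentiating and clearing denominators, every comparison in Theorem 2 or Lemma 3.2 asks for the sign of
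$$U\prod_{j\in J}|\Delta_j|-U'\prod_{j\in J'}|\Delta_j|.$$
Here $|J|+|J'|\le4E+2$, and $U,U'$ are integers of polynomial bit length. The degree is at most $(4E+2)N=O(N^{4+\varepsilon})$. The coefficients have polynomial bit length because the coefficient $1$-norm is submultiplicative. Ordinary multiplication evaluates the expression in polynomially many steps. All other work is on bit strings of polynomial length.

Polynomials with these bounds take values of polynomial bit length at rational data. If the data are given as numerator–denominator pairs, first multiply $A,b,c$ by the product of the positive denominators. This preserves the certificates, and all scalars before the final divisions are then integers. □

## 4 Learning with short comparisons

We now prove Theorem 2. For an integer $K\ge16$, put $\delta=1/(2K)$ and let $k$ be the least positive integer with
$$k(1-\delta)^{k-1}\le1/100. \tag{4.1}$$
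Then $k=O(K\log K)$, so $\log(5k+5)/\log(\sqrt K/2)$ tends to at most $2$ as $K$ grows. Fix $K$ so that this ratio is at most $2+\varepsilon/2$. From now on $K$ and $k$ are constants.

Let $D$ be the least positive odd integer with $(\sqrt K/2)^D>N$. Set
$$\mu=D+1,\qquad \Lambda=5(5k+5)^D,\qquad E_0=2NkD\Lambda,\qquad E=12E_0.$$
We have $D=O(\log N)$, $\Lambda=O(N^{2+\varepsilon/2})$ and $E=O(N^{3+\varepsilon})$.

### 4.1 Anchors and progress

The algorithm runs in *epochs*. An epoch is one recursion with levels $0,\dots,D$, during which it generates price vectors called *proposals*. For each level $l$ the algorithm keeps a set $P_l$ of forms, called *anchors*. These sets are initially empty and stay fixed during an epoch. Define the lists and rounding maps
$$L_l=\{\lambda,\ \lambda+1,\ \lambda+2(\lambda'-\lambda''):\lambda,\lambda',\lambda''\in P_l\},$$
$$R_l(t)=\max\{\lambda\in L_l:\lambda\le t-l\},$$
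where the maximum of the empty set is $-\infty$.

At the end of an epoch, update the anchors using the lists from that epoch.

- Add every bound returned during the epoch to $P_D$.
- For each $l<D$, consider every difference $d$ of two numbers chosen from $0$ and the coordinates of the epoch's proposals. Among the sums of between $1$ and $k+1$ members of $L_{l+1}$, with repetition allowed, find a least one exceeding $d$. If it exists, add it to $P_l$.

By induction, anchors in $P_l$ have length at most $(5k+5)^{D-l}$. Every list member therefore has length at most $\Lambda$, however many epochs have passed.

Fix a hypothesis $(h,S,a)$ consistent with the whole run. For $p,i\in S$, put
$$\alpha_l(p,i)=R_l(a_i-a_p)\quad(p\ne i),\qquad \alpha_l(p,p)=0.$$
Call an epoch *productive* if, for some level $l$ and distinct $p,i\in S$, it adds to $P_l$ an anchor $\lambda$ with
$$\alpha_l(p,i)<\lambda\le a_i-a_p-l-1. \tag{4.2}$$
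Here $\alpha_l$ refers to the lists before the update.

**Lemma 4.1.** *Under the scale assumption of Theorem 2, at most $(D+1)N^2(4\nu+1)$ epochs are productive.*

*Proof.* Fix $l,p,i$ and put $t=a_i-a_p-l$. Consider the epochs satisfying (4.2) for this triple, other than the first. At the start of each, $P_l$ has a largest member $\beta$ not exceeding $t$. Since $\beta<\lambda\le t-1$, the list member $\beta+1$ is also at most $t$. Thus the *increment* $\lambda-\beta$ exceeds one. It is a form of length at most $E$, so it lies in one of at most $\nu$ scales.

Suppose that five increments $d_1,\dots,d_5$, in order of time, lie in $[2^s,2^{s+1})$. At the start of the epoch giving $d_2$, the list contains $\beta+2d_1$. If this were at most $t$, then (4.2) would give $d_2>2d_1\ge2^{s+1}$. Hence $t-\beta<2d_1<2^{s+2}$ at that time.

The value $\beta$ never decreases, and each of these epochs raises it by at least its increment. Since $d_2+\dots+d_5\ge2^{s+2}$, it would pass $t$, which is impossible. So each scale contains at most four increments. Summing over the triples proves the lemma. □

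It remains to design an epoch that returns $h$ on all of $S$ unless it is productive. The algorithm runs $2(D+1)N^2(4\nu+1)+1$ epochs and takes the majority in each coordinate. It never needs to recognize a productive epoch.

### 4.2 Markets with short prices

A node at level $l$ has a *history* $y^0,\dots,y^l$. Here $y^0=0$, and the other vectors are the proposals on the path from the root. Let
$$\Theta=\{-\infty\}\cup\bigcup_{l=0}^D(L_l+l).$$
An *expert* consists of the following data.

- A sign $h$, a *pivot* $p\in[N]$ and a *pivot level* $j\in\{0,\dots,D\}$.
- Samples $s_1,\dots,s_k\in[N]\cup\{*\}$, where $*$ is a blank.
- A guess $\theta_{ii'}\in\Theta$ for each ordered pair of distinct coordinates in $Q=\{p,s_1,\dots,s_k\}\setminus\{*\}$.

The pool $\mathcal E$ of an epoch contains every such expert.

At a node of level $l<D$, every expert has an outside option of utility zero. An expert with $j\le l$ may have further options. It gives the arc $(i,i')$ on $Q$ the weight $R_{l+1}(\theta_{ii'})$. Its *bid* $b_s$ is the greatest weight of a simple path from $p$ to $s$, with $b_p=0$. For each sampled coordinate $s$ with finite bid, it has an option whose utility at prices $y$ is
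$$hy^j_p+b_s-hy_s. \tag{4.3}$$
Each finite bid has length at most $k\Lambda$.

For feedback $v\in\{-1,+1\}^N$, an option at $s$ pays $hv_s$ and the outside option pays zero. The *gain* $g_e$ of expert $e$ is the smallest payment among its options of greatest utility.

**Lemma 4.2.** *Given positive dyadic wealths $w_e$, we can find prices $y$ such that $\sum_ew_eg_e\le0$ for every feedback vector. The cost is polynomial in $|\mathcal E|$ and the bit lengths of the data. If all proposals are chosen this way, their coordinates have length at most $E_0$, and the sign tests used have length at most $E$.*

*Proof.* Build a network with a node for each expert and with hubs $0,1,\dots,N$. An option at $s$ gives an arc between its expert and hub $s$, of cost $-(hy^j_p+b_s)$. An outside option gives an arc of cost zero between its expert and hub $0$. Arcs leave positive experts and enter negative experts, and they have unlimited capacity. A positive expert supplies $w_e$ units and a negative expert demands $w_e$. Hub $0$ takes the balance, and the other hubs conserve flow.

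Scale the wealths to integers and compute a minimum-cost flow by the scaling method of Edmonds and Karp [10]. Starting from zero, process the bits of the wealths from the most significant one. At each bit, double the flow. For each expert whose bit is one, send a unit along a shortest residual path, to hub $0$ from a positive expert or from hub $0$ to a negative expert. The initial network is acyclic. Neither doubling nor augmenting on a shortest path creates a negative residual cycle.

In the final residual network, every node is reachable from hub $0$. Negative experts are reached directly, and a hub carrying flow is reached from one of them. If hub $i$ carries no flow, use the positive expert with pivot level zero whose pivot and samples all equal $i$. It sends its flow to hub $0$ and so gives a residual path from $0$ to $i$. Finally, each positive expert is reached from a hub that receives its flow.

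Let $d$ denote residual distance from hub $0$, and put $y_i=-d(i)$. The triangle inequalities bound each utility of a positive expert by $d(e)$, and each utility of a negative expert by $-d(e)$. Equality holds on arcs carrying flow. The flow thus divides each expert's wealth among its best options. It gives equal weight to the two signs at each coordinate, so its total payment is zero for every $v$. Hence $\sum_ew_eg_e\le0$.

It remains to bound lengths. A simple residual path uses at most $2N$ option arcs. When it enters and leaves an expert by option arcs, one is traversed forward and the other backward, so the term $hy^j_p$ cancels. On a simple path from hub $0$ to hub $i$, only the first expert contributes a history term. Thus $y_i$ is a signed history coordinate plus a form of length at most $2Nk\Lambda$. Induction on the level gives the bound $E_0$.

On any simple path at most four history terms survive, two at its ends and two next to hub $0$. Its cost has length at most $5E_0$. Compute shortest paths by Bellman–Ford in rounds indexed by the number of arcs, replacing a path only on strict improvement. The stored paths are then simple. Each comparison involves two of them and one further arc, and has length at most $12E_0$. □

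### 4.3 One epoch

Set
$$c=1/128,\qquad r=10(2k+1)K^{k+1}+1,\qquad r_0=r+20\lceil\log(1+|\mathcal E|)\rceil.$$
A node at level $l$ receives its history and a positive wealth for each expert. It returns new wealths and one sign vector $\sigma^j$ for each $j=0,\dots,l$. The root starts with wealth one for every expert, and its vector $\sigma^0$ is the output of the epoch.

A leaf has level $D$. It queries the coordinatewise median $x$ of $y^1,\dots,y^D$ and receives labels $z$. It returns its wealth unchanged, together with
$$\sigma^j_i=\begin{cases}\operatorname{sgn}(x_i-y^j_i)&x_i\ne y^j_i,\\ z_i&x_i=y^j_i.\end{cases}$$

The root makes $r_0$ successive *probes*, and every other internal node makes $r$. Both numbers are odd. A probe at level $l$, with current wealth $w$, has three steps.

1. Choose a proposal $y^{l+1}$ by Lemma 4.2.
2. Call a child with the extended history and wealth $cw$. Let $w'$ be the wealth it returns.
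3. Use the child's vector $\sigma^{l+1}$ as feedback at $y^{l+1}$, and replace $w_e$ by
$$(1-c)w_e(1+g_e/2)+w'_e. \tag{4.4}$$

The node returns its final wealth. For each $j\le l$, it returns the coordinatewise majority of its children's vectors $\sigma^j$. By Lemma 4.2 and induction from the leaves, no node returns more total wealth than it received.

### 4.4 Claims about one coordinate

In Sections 4.4–4.6, fix an epoch that is not productive for $(h,S,a)$. Write $Y^t=hy^t$.

A *claim* at a node of level $l$ is a pair $(p,j)$ with $p\in S$ and $0\le j\le l$. The node *honors* it if $\sigma^j_p=h$, and otherwise *fails* it. For $i\in S$, the claim defines a target, a count and a mass by
$$\tau_i=Y^j_p+\alpha_l(p,i),\qquad n_i=\bigl|\{t\in[l]:Y^t_i<\tau_i\}\bigr|,\qquad \rho_i=\frac{K^{n_i}}{2^{l+1}N}.$$
The claim is *admissible* if its total mass $\rho(S)$ is at most $1/2$. At the root all counts are zero, so every claim is admissible.

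**Lemma 4.3.** *A leaf honors every admissible claim.*

*Proof.* Admissibility gives $K^{n_i}\le2^DN<K^{D/2}$. Thus $n_i<D/2$, and the median satisfies $hx_i\ge\tau_i$ for all $i\in S$. In particular $hx_p\ge Y^j_p$.

A failure therefore requires $hx_p=Y^j_p$ and $z_p\ne h$. Consistency then gives $i\ne p$ and a returned bound $\lambda$ with
$$\alpha_D(p,i)\le h(x_i-x_p)<\lambda\le a_i-a_p-D-1.$$
This would make the epoch productive. □

Now fix an admissible claim $(p,j)$ at an internal node of level $l$, and one probe of that node. Give the arcs between distinct members of $S$ the weights $\alpha_{l+1}$. By the definition of rounding, a walk from $i$ to $i'$ with at least one arc has weight at most
$$a_{i'}-a_i-l-1. \tag{4.5}$$
In particular, every cycle has negative weight.

Call $s\in S$ *reachable* if some path from $p$ to $s$, with at most $k$ arcs and possibly none, has weight at least $Y^{l+1}_s-Y^j_p$. The *derived claims* at the child are $(p,j)$ itself and the claims $(s,l+1)$ for reachable $s$. We use primes for the targets, counts and masses of a derived claim. Its *exposed set* is
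$$X=\{i\in S:Y^{l+1}_i<\tau'_i\}.$$

**Lemma 4.4.** *Every derived claim has $\rho'_i\le(K/2)\rho_i$ for all $i\in S$. It is admissible if $\rho(X)\le\delta$.*

*Proof.* We first show that $Y^t_i<\tau'_i$ implies $Y^t_i<\tau_i$ for every $t\in[l]$. For either kind of derived claim,
$$\tau'_i\le Y^j_p+W,$$
where $W$ is the weight of a walk from $p$ to $i$ with at most $k+1$ arcs. If $i=p$, then $W\le0$ and $\tau'_p\le\tau_p$.

Suppose that $i\ne p$ and $\tau_i\le Y^t_i<\tau'_i$. The difference $d=Y^t_i-Y^j_p$ then satisfies $\alpha_l(p,i)\le d<W$. Thus $W$ is finite and is a sum of between $1$ and $k+1$ members of $L_{l+1}$. The update adds to $P_l$ an anchor in $(d,W]$. By (4.5) this anchor satisfies (4.2), contrary to our assumption on the epoch.

It follows that $n'_i\le n_i$ outside $X$ and $n'_i\le n_i+1$ on $X$. This proves the first assertion and gives
$$\rho'(S)\le\tfrac12\bigl(\rho(S)+K\rho(X)\bigr).$$
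The right side is at most $1/2$ when $\rho(X)\le\delta$. □

### 4.5 Betting on rounded differences

Keep the claim and the probe fixed. Call the probe *heavy* if the exposed set of the derived claim $(p,j)$ has $\rho$-mass greater than $\delta$. If the probe is not heavy, that claim is admissible at the child.

For $s\in S$, put
$$X_s=\{i\in S:Y^{l+1}_i<Y^{l+1}_s+\alpha_{l+1}(s,i)\}.$$
Call $s$ *leading* if $\rho(X_s)\le\delta$. By Lemma 4.4, the claim $(s,l+1)$ is admissible whenever $s$ is reachable and leading. Let $F$ be the set of reachable leading coordinates whose claim the child fails.

An expert is *truthful* if its sign is $h$, its coordinates lie in $S$, and each guess $\theta_{ii'}$ is the largest member of $\Theta$ not exceeding $a_{i'}-a_i$. The definition of $\Theta$ gives
$$R_t(\theta_{ii'})=\alpha_t(i,i')\qquad(0\le t\le D).$$
So one expert has the correct rounded differences at every level. This is what allows wealth earned in a child to benefit its parent.

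Extend $\rho$ to a probability distribution by giving the remaining mass, at least $1/2$, to the blank. Let $\pi_0$ be the distribution on truthful experts with pivot $p$, pivot level $j$ and $k$ independent samples from this distribution.

**Lemma 4.5.** *The gains in the probe satisfy*
$$\sum_e\pi_0(e)\ln(1+g_e/2)\ \ge\ \tfrac25\cdot\mathbf 1_{\text{heavy}}-\tfrac1{50}-2k\rho(F).$$

*Proof.* Suppose that the option at $s$ has greatest utility. This utility is nonnegative, so $s$ is reachable. All cycles are negative, so the bids satisfy $b_i\ge b_s+\alpha_{l+1}(s,i)$ for every sampled $i$. A sample in $X_s$ would therefore have strictly greater utility than $s$. Hence no sample lies in $X_s$.

If this option pays $-1$, then either $s\in F$ or $s$ is not leading. The probability that some sample lies in $F$ is at most $k\rho(F)$. The probability that some sample $s$ is not leading, while the other samples all miss $X_s$, is at most $k(1-\delta)^{k-1}$. By (4.1), the probability $q$ of gain $-1$ satisfies
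$$q\le\tfrac1{100}+k\rho(F).$$

We have $\ln(1/2)\ge-1$ and $\ln(3/2)\ge2/5$. The expectation is thus at least $-q$, which suffices when the probe is not heavy.

In a heavy probe, any sample $i$ in the exposed set of $(p,j)$ has positive utility, since $b_i\ge\alpha_{l+1}(p,i)$. The outside option is then among the best with probability at most $(1-\delta)^k\le1/100$. So the gain is one with probability at least $99/100-q$, and the expectation is at least
$$\tfrac25\bigl(\tfrac{99}{100}-q\bigr)-q\ \ge\ \tfrac25-\tfrac1{50}-2k\rho(F).\qquad\square$$

### 4.6 Paying for failed claims

We follow the accounting of [19, Section 6.5], applying it to all claims at a child at once. At any node, let $\kappa_e$ be the ratio of returned to received wealth for expert $e$. Define its *bonus* by
$$B_e=\ln(1+c\kappa_e/2)\ge0.$$
With primes denoting the child, the multiplier in (4.4) satisfies
$$(1-c)(1+g_e/2)+c\kappa'_e\ \ge\ (1-c)(1+g_e/2)(1+c\kappa'_e/2).$$
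Since $B_e\ge\ln\kappa_e-\ln(2/c)$ and $\ln(1-c)\ge-2c$, every internal node satisfies
$$B_e\ \ge\ -\ln(2/c)+\sum_{\text{probes}}\bigl(\ln(1+g_e/2)+B'_e-2c\bigr). \tag{4.6}$$

For an admissible claim at level $l$, define a measure $\pi$ on truthful experts by adding reserves to $\pi_0$. For every pivot level $j'\in\{l+1,\dots,D\}$ and every pivot $s\in S$, add mass $2^{l+1-j'}\rho_s$, distributed over the samples as in $\pi_0$. The total mass of $\pi$ is at most two. The reserved experts have gain zero at this node.

**Lemma 4.6.** *If an internal node with $T$ probes fails an admissible claim, then the measure for that claim satisfies $\sum_e\pi(e)B_e\ge T/10$.*

*Proof.* We argue by induction from the leaves, for all admissible claims simultaneously. Let the failed claim be $(p,j)$, and fix a probe.

For an admissible derived claim, each sample probability is at most $K/2$ times its value at the parent. Lemma 4.4 gives this for coordinates. It holds for the blank because the parent gives the blank probability at least $1/2$. Each reserve of the child is therefore at most $2(K/2)^{k+1}$ times the parent's reserve for the same pivot level.

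If $(p,j)$ is admissible at the child, its distribution $\pi'_0$ is at most $(K/2)^k\pi_0$. Its full measure consequently satisfies
$$\pi'_{(p,j)}\le K^{k+1}\pi. \tag{4.7}$$
For $s\in F$, multiply the distribution $\pi'_0$ of the claim $(s,l+1)$ by $\rho_s$. The result is at most $(K/2)^k$ times the parent's reserve for pivot $s$ and pivot level $l+1$. The later reserves are bounded as before, since $\rho(F)\le1$. Hence
$$\sum_{s\in F}\rho_s\,\pi'_{(s,l+1)}\le K^{k+1}\pi. \tag{4.8}$$

A child that fails an admissible claim is internal, by Lemma 4.3. By induction, its bonuses have weighted sum at least $r/10\ge(2k+1)K^{k+1}$ under the measure for that claim.

Let $\chi=1$ if the probe is not heavy and the child fails $(p,j)$, and let $\chi=0$ otherwise. Bonuses are nonnegative, so (4.7) and (4.8) give
$$\sum_e\pi(e)B'_e\ \ge\ (2k+1)\max\{\rho(F),\chi\}\ \ge\ 2k\rho(F)+\chi.$$
Adding Lemma 4.5 yields
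$$\sum_e\pi(e)\bigl(\ln(1+g_e/2)+B'_e\bigr)\ \ge\ \tfrac25\bigl(\mathbf 1_{\text{heavy}}+\chi\bigr)-\tfrac1{50}.$$

Since the node fails $(p,j)$, more than half of its children fail it. Each of those probes is heavy or has $\chi=1$. Summing (4.6) against $\pi$ gives
$$\sum_e\pi(e)B_e\ \ge\ \frac T5-\frac T{50}-\frac T{32}-2\ln256\ \ge\ \frac T{10},$$
because $T\ge r>240$. □

At the root, $\kappa_e\le|\mathcal E|$. Thus
$$\sum_e\pi(e)B_e\le2\log(1+|\mathcal E|)<r_0/10.$$
By Lemma 4.6 the root honors every claim $(p,0)$. An epoch that is not productive therefore returns $h$ on all of $S$. Together with Lemma 4.1, this proves the correctness assertion of Theorem 2.

### 4.7 The cost of the search

Let $Z$ be the final number of anchors. In every epoch the lists have size $O(Z^3)$. Since $k$ is constant, $|\mathcal E|\le(N(Z+2))^{O(1)}$.

An epoch has $O(r_0r^{D-1})\le N^{O(1)}\log(N(Z+2))$ probes. The number of anchors it adds is at most $N^{O(1)}$ times the square of this number. There are at most $\nu N^{O(1)}$ epochs, so
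$$Z\le\nu N^{O(1)}\log^2(N(Z+2)).$$
It follows that $Z$ is polynomial in $N$ and $\nu$. The lists, the experts and the sums used in the updates can all be enumerated in polynomial time. Wealths are at most $|\mathcal E|$, and each probe adds only constantly many binary places to them.

Lemma 4.2 bounds the proposals and the flow comparisons. Each queried price is a coordinate of a proposal. The remaining tests round a guess, compare bids or utilities, compare two prices, or select a sum in the update. Each has length at most $2E_0+2(k+1)\Lambda+D\le E$. This completes the proof of Theorem 2, and with it the proof of Theorem 1. □

## 5 One parameter and further questions

The degree bound lets us apply Megiddo's parametric search [18] to the algorithm.

**Corollary 3 (Feasibility thresholds).** *Let the entries of $A(t)$ and $b(t)$ be real polynomials of degree at most $d\ge1$, given by their coefficients. Suppose there is a real $t_*$ such that $A(t)x\le b(t)$ is feasible for $t<t_*$ and infeasible for $t>t_*$. With a number of arithmetic operations and comparisons polynomial in $m,n,d$, we can find a nonzero polynomial vanishing at $t_*$ and the position of $t_*$ among its real roots.*

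*Proof.* The real roots of given univariate polynomials can be ordered, and the sign of another polynomial at each root can be found, with polynomially many arithmetic operations in the sum of the degrees [3, Chapter 10].

Run the feasibility algorithm of Theorem 1, with $\varepsilon=1$, treating $t$ as an indeterminate. Each scalar is a polynomial of degree $O(d(m+n)^5)$ in $t$. Resolving the tests at a specified root therefore decides feasibility at that root with polynomially many operations.

For the main run, maintain an open interval $J$ whose closure contains $t_*$ and on which all previous tests have constant sign. Start with $J=\mathbb R$. When a nonzero polynomial is tested, decide feasibility at each of its roots in $J$. Shrink $J$ to the part between the last feasible root and the first infeasible root, keeping an old endpoint if no such root exists.

The polynomial now has constant sign on $J$. This sign is determined by its first nonzero derivative, of order at least zero, at the left endpoint, or by its leading term if that endpoint is $-\infty$. At termination the verdict is constant on $J$. So $t_*$ is the right endpoint if the verdict is feasible, and the left endpoint otherwise. □

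**A lower bound on degree.** A standard argument shows that some growth in degree is necessary. Take $m=n+1$ and let $A$ be near the matrix with rows $e_1^\top,\dots,e_n^\top,-\mathbf 1^\top$. Its left kernel is spanned by a positive vector of cofactors. By Farkas' lemma, feasibility changes across the smooth hypersurface $\det(A\ \ b)=0$.

An algorithm with a bounded number of steps has only finitely many nonzero test polynomials. Their product must vanish on an open piece of this hypersurface. The determinant is irreducible, so it divides one of them. That test has degree at least $n+1$.

**Further questions.** What is the least degree compatible with strongly polynomial time? In our bound, a factor $N^{2+\varepsilon}$ comes from the lists, a factor $N$ from paths in the market, and a factor $N$ from the minors. The strongest possible answer would use signs of minors alone. It also remains to combine polynomial degree with an operation count comparable to that of [17].
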